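\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}

\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\emp}{\hat L_S(Q)}

\title{One elementary proof for two PAC-Bayes risk certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a single short proof of the two lower bounds on the Bernoulli
KL divergence that underlie the risk certificates of García-Pérez,
Parrado-Hernández and Shawe-Taylor. The proof cuts the exponential and
logarithmic series after their quadratic terms and factors a difference of
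squares. It computes no derivative or integral and uses no mean value theorem.
It also shows that the two bounds, neither of which dominates the other, are
weakenings of one inequality. Inverting that inequality gives an explicit
certificate tighter than both of theirs.
\end{abstract}

\section{Introduction}

A risk certificate is a guarantee, computed from the training data, on the loss
that a model will incur on new data. PAC-Bayes theory supplies such guarantees
for randomized predictors, and they can be informative even for neural networks
\citep{dziugaite2017,perez2021}. Its standard bound
\citep{langford2001,maurer2004} controls the true risk only implicitly, through
the KL divergence between two Bernoulli distributions. A closed-form
certificate therefore rests on a lower bound for this divergence.

\citet{garcia2025} prove two such lower bounds, their Theorems~3.1 and~3.2,
and derive from them the Tighter Refined Pinsker (TRP) and Refined
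Tolstikhin--Seldin (RTS) certificates. These are the only theorems proved in
that work, and we take the pair as its main result. Its training methods and
experiments are outside the scope of this paper.

Each of the two bounds has its own proof by differentiation. Each can also be
deduced from earlier work, the first from \citet{garivier2019} and the second
from \citet{chatzigeorgiou2013}, again through two separate calculus arguments.
The contributions of this paper are:
\begin{itemize}
\item A proof of both bounds at once, over their whole range and with the same
constants, by direct substitution into the definition of the divergence.
\item A common strengthening of the two bounds, which appears in the course of
that proof, and the certificate that follows from it.
\end{itemize}

\section{From divergence bounds to risk certificates}

Let $S$ be an i.i.d.\ sample of size $n$, and fix a loss with values in
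$[0,1]$. For a distribution $Q$ over hypotheses, $L(Q)$ is the expected loss of
a hypothesis drawn from $Q$ on a fresh observation, and $\emp$ is its expected
average loss on $S$. Logarithms are natural, and
\[
\kl(p\|q)=(1-p)\log\frac{1-p}{1-q}-p\log\frac qp
\]
is the divergence between Bernoulli distributions with means $p$ and $q$, with
the usual conventions at $0$ and $1$.

\begin{theorem}[PAC-Bayes-kl; \citealp{langford2001,maurer2004}]
\label{thm:pb}
Fix $n\ge 8$, $\delta\in(0,1)$ and a prior $Q_0$ that does not depend on $S$.
With probability at least $1-\delta$, every posterior $Q$ satisfies
\[
\kl\bigl(\emp\|L(Q)\bigr)\le K:=\frac{\KL(Q\|Q_0)+\log(2\sqrt n/\delta)}{n}.
\]
\end{theorem}

This theorem serves only to turn inequalities on $\kl$ into certificates. It
plays no part in proving those inequalities.

\subsection{The two relaxations and their known proofs}

Throughout this subsection $0<p\le q<1$. In the certificates, $p=\emp$ and
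$q=L(Q)$.

\subsubsection{The Tighter Refined Pinsker (TRP) bound}

Theorem~3.1 of \citet{garcia2025} is the inequality
\begin{equation}\label{eq:trp}
\kl(p\|q)\ge\frac{(q-p)^2}{2q(1-p)}.
\end{equation}
It sharpens the PAC-Bayes-quadratic certificate of \citet{rivasplata2019} to
\begin{equation}\label{eq:trpcert}
q\le p+(1-p)K+\sqrt{2p(1-p)K+(1-p)^2K^2}.
\end{equation}
Their proof differentiates the difference between the two sides of
\eqref{eq:trp}, checks the sign of the derivative and applies the mean value
theorem.

The shortest earlier route that we know is Lemma~6 of \citet{garivier2019}.
Differentiating $\kl$ twice and applying Taylor's theorem gives
$\kl(p\|q)=(q-p)^2/(2\xi(1-\xi))$ for some $\xi\in[p,q]$. One then maximizes the
denominator over $\xi$, and the maximum is at most $2q(1-p)$. By the same
method, \citet[Lemma~22]{talebi2018} obtain a bound for finite alphabets whose
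two-point case,
\begin{equation}\label{eq:tm}
\kl(p\|q)\ge\frac{(q-p)^2}{2q}+\frac{(q-p)^2}{2(1-p)},
\end{equation}
also implies \eqref{eq:trp}.

\subsubsection{The Refined Tolstikhin--Seldin (RTS) bound}

Theorem~3.2 of \citet{garcia2025} is the inequality
\begin{equation}\label{eq:rts}
\kl(p\|q)\ge q-\sqrt{2qp-p^2}.
\end{equation}
It halves the term linear in $K$ in the certificate of \citet{tolstikhin2013},
giving
\begin{equation}\label{eq:rtscert}
q\le p+K+\sqrt{2pK}.
\end{equation}
Their proof is a second comparison of derivatives. The two Taylor bounds above
cannot replace it: for fixed $q<1/2$ and $p\to0$ they tend to $q/(2(1-q))$ and
$(q+q^2)/2$, whereas \eqref{eq:rts} requires the larger value $q$.

Another route goes through $g(x)=x-\log(1+x)$. Lemma~2 of
\citet{chatzigeorgiou2013}, also proved by differentiation, shows that
$x<g(x)+\sqrt{2g(x)}$ for $x>0$. Combined with the standard estimate
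$\kl(p\|q)\ge p\,g(q/p-1)$, it gives \eqref{eq:rtscert}. This route cannot give
\eqref{eq:trp}, because that estimate loses a factor $1-p$ as $q\to p$.

\section{One bound behind both certificates}

The first contribution is a proof of \eqref{eq:trp} and \eqref{eq:rts}
together, in the following stronger form.

\begin{theorem}\label{thm:main}
For all $0<p\le q<1$,
\[
\kl(p\|q)\;\ge\;\frac{q-\sqrt{2qp-p^2}}{1-p}\;\ge\;
\max\left\{\frac{(q-p)^2}{2q(1-p)},\;q-\sqrt{2qp-p^2}\right\}.
\]
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The only analytic input is
\begin{equation}\label{eq:series}
e^s\ge1+s+\frac{s^2}{2}\quad(s\ge0),\qquad\qquad
-\log(1-u)\ge u+\frac{u^2}{2}\quad(0\le u<1).
\end{equation}
Both inequalities hold because the omitted terms of $\sum_{j\ge0}s^j/j!$ and
$\sum_{j\ge1}u^j/j$ are nonnegative. Each is applied once, to one of the two
logarithms in $\kl(p\|q)$. The square root in \eqref{eq:rts} need not be known
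in advance, as it must be in a comparison of derivatives. It arises from
completing the square in $1+s+s^2/2$.

The individual estimates are not new. The first inequality in
\eqref{eq:series} is, up to strictness, Chatzigeorgiou's inequality in the
variable $s=\log(1+x)$. The second produces the last term of \eqref{eq:tm}. The
observation that joins them is that $(q-p)^2$ is a multiple of the RTS
expression $q-\sqrt{2qp-p^2}$, with a cofactor between $2p$ and $2q$. The lower
end of this range supplies the factor $1/(1-p)$, and the upper end gives the
TRP bound. For \eqref{eq:trp} taken alone, the Taylor argument of
\citet{garivier2019} is already short. The saving here is that neither it nor
any other separate analytic argument is needed, since \eqref{eq:trp} follows by
one line of algebra from the computation that proves \eqref{eq:rts}.

The second contribution is the certificate given by the middle term of
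Theorem~\ref{thm:main}, which we have not seen stated elsewhere.

\begin{corollary}\label{cor:cert}
In the setting of Theorem~\ref{thm:pb}, with probability at least $1-\delta$,
every posterior $Q$ with $K<\infty$ satisfies
\begin{equation}\label{eq:cert}
L(Q)\le p+(1-p)K+\sqrt{2p(1-p)K},\qquad p=\emp.
\end{equation}
\end{corollary}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

Adding $(1-p)^2K^2$ under the root in \eqref{eq:cert} gives the TRP certificate
\eqref{eq:trpcert}. Replacing $1-p$ by $1$ gives the RTS certificate
\eqref{eq:rtscert}. Hence \eqref{eq:cert} is strictly tighter than both
whenever $0<p<1$. For example, at $p=0.1$ and $K=0.05$ both earlier
certificates equal $0.25$, while \eqref{eq:cert} is below $0.24$.

\section{Conclusions}

This paper has obtained the TRP and RTS bounds from one computation, made of
two truncated series and a difference of squares. The same computation shows
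that there is no need to choose between the two certificates, because
\eqref{eq:cert} improves on both. Pinsker's certificate $p+\sqrt{K/2}$ remains
useful: comparing the two formulas shows that \eqref{eq:cert} is the tighter
one exactly when $(1-p)\sqrt{2K}+2\sqrt{p(1-p)}<1$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{theorem*}[\ref{thm:main}]
For all $0<p\le q<1$, with $r=\sqrt{2qp-p^2}$,
\[
\kl(p\|q)\;\ge\;\frac{q-r}{1-p}\;\ge\;
\max\left\{\frac{(q-p)^2}{2q(1-p)},\;q-r\right\}.
\]
\end{theorem*}

\begin{proof}
Apply \eqref{eq:series} with $s=\log(q/p)$ and $u=(q-p)/(1-p)$. The first
inequality reads $(1+s)^2\le 2e^s-1=(r/p)^2$, so the two give, respectively,
\[
p\log\frac qp\le r-p,\qquad\qquad
(1-p)\log\frac{1-p}{1-q}\ge q-p+\frac{(q-p)^2}{2(1-p)}.
\]
Subtract, and use $(q-p)^2=(q-r)(q+r)$, where $2p\le q+r\le 2q$ because
$p\le r\le q$:
\[
\kl(p\|q)\;\ge\;q-r+\frac{(q-p)^2}{2(1-p)}
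\;\ge\;q-r+\frac{p\,(q-r)}{1-p}
\;=\;\frac{q-r}{1-p}
\;\ge\;\frac{(q-p)^2}{2q(1-p)}.
\]
Also $(q-r)/(1-p)\ge q-r$, since $q-r\ge0$.
\end{proof}

The corollary follows from the usual inversion of $x\mapsto1+x-\sqrt{1+2x}$ in
sub-gamma tail bounds \citep[Section~2.4]{boucheron2013}, which we write out.

\begin{corollary*}[\ref{cor:cert}]
With probability at least $1-\delta$, every $Q$ with $K<\infty$ satisfies
$q\le p+(1-p)K+\sqrt{2p(1-p)K}$, where $p=\emp$ and $q=L(Q)$.
\end{corollary*}

\begin{proof}
On the event of Theorem~\ref{thm:pb} we have $\kl(p\|q)\le K<\infty$. The claim
is trivial if $q\le p$, so let $p<q$. Then $q<1$, because the divergence is
finite. If $p=0$, then $q\le-\log(1-q)=\kl(0\|q)\le K$, as claimed. If $p>0$,
the identity $r^2+p^2=2pq$ and Theorem~\ref{thm:main} give
\[
\frac{(r-p)^2}{2p}=q-r\le(1-p)K.
\]
Therefore $q=p+(q-r)+(r-p)\le p+(1-p)K+\sqrt{2p(1-p)K}$.
\end{proof}

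\end{document}
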